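# Identifying Infinite Mixtures of Markov Chains from a Single Survival Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Clinical and business cohorts are often summarized by one curve, such as the fraction of individuals who have died or left by each time. We ask how much of a multistate model this curve reveals. For a Markov chain on $N$ states it reveals at most $2(N-1)$ numbers, and finite mixtures inherit the resulting ambiguity. We prove that the infinite mixtures of Maystre et al. [2022] behave very differently. For almost all parameter values, the probability of occupying a single state determines all $2N(N-1)$ parameters, up to renaming unobserved states. In continuous time we also treat unknown, sparse transition graphs, and we characterize exactly what the curve determines. The proofs rest on an arithmetic fact: modulo a prime, the moments of the mixture obey a linear recurrence, like those of a single chain.

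## 1 INTRODUCTION

Multistate processes are often observed only in aggregate. A clinical study may publish a survival curve without reporting the stages that patients went through. A company may disclose how many members of a cohort remain active, but not how they moved between plans. With two states, fitting a model to such a curve is routine [Fader and Hardie, 2007]. With more states, most transitions are invisible.

For Markov chains, the lost information cannot be recovered. A chain has up to $N(N-1)$ free parameters, but the curve depends on only $2(N-1)$ functions of them. Finite mixtures do not help, since each component can be deformed without changing its own curve.

Maystre et al. [2022] proposed *infinite* mixtures, in which each individual draws a private chain from a product of generalized Dirichlet or gamma distributions. They fit these models to full trajectories and use them to predict the state distribution over time. We study the inverse problem: does the predicted distribution, or even one coordinate of it, determine the model? These mixtures have twice as many parameters as a Markov chain and approach Markov chains as the heterogeneity vanishes, so one might expect a negative answer.

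### 1.1 OUR CONTRIBUTION

We show that the answer is positive for generic parameters (Section 4).

- In discrete time, with all transitions admissible, one curve determines every generalized Dirichlet parameter.
- In continuous time, the graph and the number of states can be unknown. No model with fewer states or fewer edges has the same curve. A model with equally many edges has the same curve exactly when it satisfies an explicit combinatorial condition.
- If the observed state can be entered directly from every other state, as is usual for death or churn, this condition says that the two models agree up to renaming states.
- In continuous time, a model with $2d$ parameters is determined, in the same sense, by $2d+1$ values of its curve.

**A Note on Terminology.** A parameter vector is *generic* if its entries are algebraically independent over $\mathbf Q$. Lebesgue-almost every vector is generic. Identifiability refers to exact population probabilities throughout.

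## 2 RELATED WORK

**Phase-Type and Aggregated Models.** Absorption times of Markov chains have many representations [O'Cinneide, 1989], and similar counting bounds limit aggregated Markov models [see Siekmann, 2026]. Radulescu et al. [2023] study the recovery of a chain from time-to-event data at the counting bound, with $2n-1$ rates for $n$ unobserved states. We recover quadratically many parameters from the same kind of data.

**Learning from Richer Observations.** Finite mixtures of chains can be learned from short trajectories [Gupta et al., 2016]. Pemmasani [2026] shows that the joint law of all occupation times determines a single irreducible chain up to certain reversals. These observations follow individuals over time and distinguish all states. Our curve does neither.

**Random Effects.** The closest idea is due to Lavielle and Aarons [2016]. They show, on small pharmacokinetic models, that parameters which are unidentifiable for an individual can become identifiable in a population under distributional assumptions. Janzén et al. [2018] and Browning et al. [2022] give symbolic and numerical methods for examining a given model with random parameters. These works use the variability of outputs across individuals. We observe only the population mean, and our results cover models of every size. We know of no earlier identifiability theorem of this kind.

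**Algebraic Tools.** We use the matrix-forest theorem [Chebotarev and Agaev, 2002]. The congruence in Section 5 is an elementary relative of the $p$-curvature of differential equations [Katz, 1970, Bostan et al., 2014], although we need no results from that theory. The passage from a whole curve to finitely many values adapts the dimension count of Sontag [2002].

## 3 STATISTICAL MODELS

### 3.1 PRELIMINARIES

The states are $[N]=\{1,\dots,N\}$, with $N\ge2$, and every sequence starts in state 1. The *curve* of a model is the probability $\pi(t)$ of being in state $N$ at time $t$. If $N$ is absorbing, then $1-\pi$ is the survival function. We call the states $2,\dots,N-1$ *hidden*.

The directed graph $\mathcal G=([N],\mathcal E)$ lists the admissible transitions between distinct states, and $d=|\mathcal E|$. We assume throughout that **every state can be reached from 1 and can reach $N$**. Both models below have $d$ independent latent variables $x_e$. Each has two positive parameters $\alpha_e,\beta_e$, collected in $(A,B)$.

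### 3.2 DISCRETE-TIME MODEL

Fix $n\in\{N-1,N\}$. For $i\le n$ and $j<N$, draw $x_{ij}\sim\mathrm{Beta}(\alpha_{ij},\beta_{ij})$ and set
$$\theta_{ij}=x_{ij}\prod_{l<j}(1-x_{il}),\qquad \theta_{iN}=\prod_{l<N}(1-x_{il}).$$
These rows of $\Theta$ follow generalized Dirichlet distributions [Connor and Mosimann, 1969]. If $n=N-1$, state $N$ is absorbing. The curve is $\pi(t)=\mathbf E[\Theta^t]_{1N}$. To treat both models together, we write $\Lambda=\Theta-I$.

### 3.3 CONTINUOUS-TIME MODEL

Here $\mathcal G$ is arbitrary. Each edge $e$ has rate $\lambda_e=x_e\sim\mathrm{Gamma}(\alpha_e,\beta_e)$, with shape $\alpha_e$ and rate parameter $\beta_e$. If $\Lambda$ is the resulting generator, the curve is $\pi(t)=\mathbf E[e^{t\Lambda}]_{1N}$.

### 3.4 CONNECTION TO PLAIN MARKOV CHAINS

Let $P_k(x)=[\Lambda^k]_{1N}$, a polynomial with integer coefficients. The curve of a single chain is encoded by its *transfer function*
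$$F(z;x)=\sum_{k\ge1}P_k(x)z^{-k}=z\,[(zI-\Lambda)^{-1}]_{1N}.$$
A *forest* is a set $H$ of edges with distinct tails and no directed cycle. It is *connecting* if following its edges from state 1 ends at state $N$. Write $\lambda^H=\prod_{e\in H}\lambda_e$. The matrix-forest theorem states that $\det(zI-\Lambda)=z\chi$ and $F=\nu/\chi$, where
$$\chi=\sum_{H\text{ forest}}z^{N-1-|H|}\lambda^H,\qquad \nu=\sum_{H\text{ connecting}}z^{N-1-|H|}\lambda^H. \tag{1}$$
As polynomials in $z$, these have $2(N-1)$ free coefficients in total. When $d>2(N-1)$, almost every chain therefore shares its curve with a continuum of others.

## 4 IDENTIFIABILITY FROM ONE CURVE

Mixing removes this continuum. All proofs are in the appendices.

**Theorem 1.** *Fix $N$ and $n$ in the discrete-time model. If $(A,B)$ is generic, then no other parameter value has the same curve.*

For example, consider customers who start on a free plan and move among free, paying and inactive states. The fraction of inactive customers alone determines all twelve parameters.

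**Continuous-Time Model.** Sparse graphs can have symmetries that no curve resolves. On the path $1\to2\to3$, the two sojourn times can be exchanged. We call two continuous-time mixtures *equivalent* if some bijection between their edges preserves the pairs $(\alpha_e,\beta_e)$ and identifies their transfer functions, as rational functions of $z$ and the rates. Equivalent mixtures clearly have the same curve. Since $\nu/\chi$ is in lowest terms (Lemma 5), the condition on transfer functions says that the graphs have the same number of states, the same forests and the same connecting forests.

**Theorem 2.** *Consider a generic continuous-time mixture with $N$ states and $d$ edges. Suppose that a mixture with $N'$ states, $d'$ edges and arbitrary parameters has the same curve. Then $N'\ge N$ and $d'\ge d$. If $d'=d$, the two mixtures are equivalent.*

Thus the smallest model that fits the curve has the correct number of states, the correct number of edges and the correct list of rate distributions. In a common situation it also has the correct graph.

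**Corollary 3.** *In Theorem 2, suppose that $d'=d$ and that the generic mixture has an edge $(i,N)$ for every $i<N$. Then the two mixtures coincide after renaming hidden states.*

Genericity cannot be dropped. On the complete graph with two states,
$$\frac{d\pi}{dt}=\frac{\alpha_{12}}{\beta_{12}}\Big(1+\frac t{\beta_{12}}\Big)^{-\alpha_{12}-1}\Big(1+\frac t{\beta_{21}}\Big)^{-\alpha_{21}}.$$
Hence $(\alpha_{12},\beta_{12},\alpha_{21},\beta_{21})=(1,\frac12,3,1)$ and $(2,1,2,\frac12)$ have the same curve. The next result confines such exceptions and reduces the curve to finitely many numbers.

**Proposition 4.**

*(a) In Theorem 1, it suffices to compare $\pi(1),\dots,\pi(T)$ for some $T$ depending only on $N$.*

*(b) For each graph, the conclusions of Theorems 1 and 2 hold for all parameters outside the zero set of a nonzero polynomial.*

*(c) Fix a continuous-time mixture with $d$ edges. For almost every choice of $2d+1$ times, any mixture with at most $d$ edges that matches its curve at those times matches it at all times.*

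Fewer than $2d$ values cannot identify $2d$ generic parameters, so the count in (c) is within one of optimal.

## 5 WHY HETEROGENEITY HELPS

Knowing the curve is the same as knowing the *moments* $m_k=\mathbf E P_k$, which are its forward differences or derivatives at zero. Put $\gamma_e=\alpha_e+\beta_e$ in discrete time and $\gamma_e=1/\beta_e$ in continuous time, and write $\omega=(\alpha,\gamma)$. With $(u)_k=u(u+1)\cdots(u+k-1)$, we have
$$\mathbf E x_e^k=(\alpha_e)_k/(\gamma_e)_k\qquad\text{or}\qquad \mathbf E x_e^k=(\alpha_e)_k\gamma_e^k, \tag{2}$$
respectively. For two parameter vectors, define correspondingly
$$Y_e(\omega,\tilde\omega)=\frac{\alpha_e-\tilde\alpha_e}{\gamma_e-\tilde\gamma_e}\qquad\text{or}\qquad Y_e(\omega,\tilde\omega)=(\alpha_e-\tilde\alpha_e)\gamma_e.$$

Modulo a prime $p$, we have $(u+k)_p=u^p-u$ for every integer $k$. So inside an expectation, $x_e^p$ acts as the constant $y_e=Y_e(\omega^p,\omega)$, where powers are taken entrywise. Consequently the moments satisfy a linear recurrence with characteristic polynomial $\chi(z^p;y)$.

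For one prime, this gives only $N-1$ invariants. As $p$ varies, however, $\omega^p$ and $\omega$ behave like two unrelated parameter vectors. Any algebraic transformation that preserves the curve must then preserve $\chi(z;Y(\omega,\tilde\omega))$ for all *pairs* $(\omega,\tilde\omega)$. Appendix B proves this two-point identity. Appendix C uses it to show that the transformation is affine, and then that it is a relabeling.

## 6 CONCLUSION

Independent beta or gamma heterogeneity makes the internal transitions of a multistate model visible in a single aggregate curve. This conclusion relies on the parametric assumptions, and it does not imply stable estimation. Recovery must deteriorate as the heterogeneity vanishes whenever the limiting chain is unidentifiable. We leave open quantitative error bounds, an explicit horizon in Proposition 4(a), sparse graphs in discrete time, and the description of larger models that share a given curve.

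## A THE TRANSFER FUNCTION

We write $\partial_e=\partial/\partial x_e$. To *keep* a set of edges means to set all other rates to zero.

**Lemma 5.** *In both models, $\chi$ is coprime to $\nu$ and to $\partial\chi/\partial z$ in $\mathbf Q(x)[z]$.*

*Proof.* Coprimality is the nonvanishing of a resultant. The admissible off-diagonal entries of $\Theta$ fill an open set, so we may treat the rates $\lambda_e$ as indeterminates. Keeping a spanning tree directed toward $N$ turns $\chi$ into $\prod(z+\lambda_e)$. Hence $\chi$ has no repeated root.

For $U\subseteq[N]$, let $D_U=\det(zI-\Lambda_{UU})$. By (1), it is the sum of $z^{|U|-|H|}\lambda^H$ over forests with tails in $U$. Let $C_0$ be the strongly connected component of $N$. If $U$ misses a state of $C_0$, a spanning tree directed toward that state shows that $z\nmid D_U$. Block triangularity gives $\chi=\prod_C\chi_C$ over the components, where $\chi_{C_0}=D_{C_0}/z$ and $\chi_C=D_C$ otherwise. None of these is divisible by $z$, because $\chi$ is not.

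Each nonconstant $\chi_C$ is irreducible. Indeed, suppose that $\chi_C=gh$, with both factors nonconstant and monic in $z$. The factors are homogeneous. Since $\chi_C$ has degree at most one in the rates leaving any given state, we can write $C=U\sqcup V$ so that $g$ involves only rates with tails in $U$, and $h$ only rates with tails in $V$. Neither set is empty, since $z\nmid\chi_C$. Setting the rates with tails in $V$ to zero turns $h$ into a power of $z$ and $D_C$ into $z^{|V|}D_U$. Thus $g=D_U$, and likewise $h=D_V$. A directed cycle meeting both $U$ and $V$ then contributes a monomial to $gh$ that is absent from $\chi_C$, a contradiction.

It remains to show that a nonconstant $\chi_C$ does not divide $\nu$. If it did, $F\prod_{C'\ne C}\chi_{C'}$ would be a polynomial. Keep a simple path from 1 to $N$ that meets $C$. Then $F=\prod\lambda_e/(z+\lambda_e)$. If no edge of the path has its tail in $C$, then $C=C_0$ and the path meets it only at $N$. In that case also keep an edge $f$ leaving $N$, which multiplies $F$ by $z/(z+\lambda_f)$. Either way, $F$ has a pole at $z=-\lambda_e$ for some edge $e$ with tail in $C$. The other $\chi_{C'}$ do not involve $\lambda_e$ and cannot cancel it. ∎

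**Lemma 6.** *In continuous time, $\partial_eF\ne\partial_fF$ for distinct edges $e,f$.*

*Proof.* Let $R=(zI-\Lambda)^{-1}$. For $e=(i,j)$,
$$\partial_eF=zR_{1i}(R_{jN}-R_{iN}).$$
At positive arguments, $R_{1i}>0$. Moreover $R_{jN}\ne R_{lN}$ for $j\ne l$: after keeping a shortest path from $\{j,l\}$ to $N$, exactly one of them is nonzero. This settles the cases $f=(i,l)$ and $f=(j,i)$.

In every other case $\{e,f\}$ is a forest. If $\partial_eF=\partial_fF$, then $F$ is invariant under $(x_e,x_f)\mapsto(x_e+u,x_f-u)$, and so is its monic reduced denominator $\chi$. But (1) gives $(\partial_e-\partial_f)^2\chi=-2\partial_e\partial_f\chi\ne0$. ∎

**Lemma 7.** *In discrete time, $\chi$ depends on each $x_{ij}$. It still does after any one other variable $x_{kl}$ with $l\ge j$ is fixed to a complex constant.*

*Proof.* Suppose not. Since $\chi$ determines $\operatorname{tr}\Theta$ and $\operatorname{tr}\Theta^2$, both $\theta_{ii}$ and $\sum_{h\ne i}\theta_{ih}\theta_{hi}$ are free of $x_{ij}$. Set $x_{i1},\dots,x_{i,j-1}$ to zero, so that $\theta_{ij}=x_{ij}$. If $j=i$, this is already a contradiction.

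If $j<i$, then $\theta_{ii}$ has the factor $1-x_{ij}$ and so must vanish identically, which forces $k=i$. If $j>i$, then $l>i$. In both cases, the variables in columns at most $i$ of the other rows are free. Choose them so that $\theta_{ji}=1$ and $\theta_{hi}=0$ for $h\ne i,j$. The sum then equals $x_{ij}$, a contradiction. ∎

We also use three elementary facts.

**(F1)** For every $e$, the degrees of the $P_k$ in $x_e$ are unbounded. Otherwise $F$ would be a polynomial in $x_e$, although its reduced denominator involves $x_e$.

**(F2)** If $\omega$ is algebraically independent over a field, then $\mathbf E$, defined by (2) and independence, is injective on polynomials in $x$ over that field. This holds because distinct monomials have expectations with distinct leading monomials in $\alpha$.

**(F3)** Let $\psi$ be an invertible affine map of $\mathbf C$. If $(\psi(u))_j$ is proportional to $(u)_j$ for some $j\ge2$, then $\psi$ preserves $\{0,-1,\dots,1-j\}$. Hence it is the identity or $u\mapsto1-j-u$. If this holds for two values of $j$, it is the identity.

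## B REDUCTION MODULO PRIMES

**Lemma 8.** *Let $\Omega$ be a field of characteristic $p$, and let $\omega\in\Omega^{2d}$, with $\gamma_e\notin\mathbf F_p$ in discrete time. Put $y=Y(\omega^p,\omega)$ and $M(z)=\sum_{k\ge1} m_k(\omega)z^{-k}$. Then $\chi(z;y)$ belongs to the ideal*
$$\mathcal I=\{h\in\Omega[z]:h(z^p)M(z)\in\Omega[z]\}.$$
*If $\omega$ is algebraically independent over $\mathbf F_p$ and $p$ is large enough, depending only on the model's graph, then $\chi(z;y)$ generates $\mathcal I$.*

*Proof.* By (2) and $(u+k)_p=u^p-u$, we have $\mathbf E[x_e^pg]=y_e\mathbf E g$ for every polynomial $g$. Hence, for $h\in\mathbf F_p[z,x]$,
$$\mathbf E[h^pF]=h(z^p;y)M(z). \tag{3}$$
Taking $h=\chi$ proves the first claim.

Now let $\omega$ be algebraically independent. Membership in $\mathcal I$ is a system of linear conditions over $\mathbf F_p(\omega)$, so the monic generator has coefficients in that field. These coefficients are algebraic over $\mathbf F_p(y)$, because the generator divides $\chi(z;y)$.

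We claim that they lie in $\mathbf F_p(y)$. Take indeterminates $u_e,v_e$. Put $(\gamma_e,g_e)=(u_e,u_e^p-u_e)$ in discrete time and $(\gamma_e,g_e)=(1/u_e,u_e^p)$ in continuous time, and let
$$\alpha_e=-\sum_{i\ge0}(v_eg_e)^{p^i}.$$
Then $\alpha_e^p-\alpha_e=v_eg_e$, so $y_e=v_e$. These $2d$ elements generate a field containing $u$ and $v$, so they are algebraically independent. We obtain an embedding of $\mathbf F_p(\omega)$ into the iterated Laurent series field $\mathbf F_p(v)((u_1))\cdots((u_d))$ that sends $y$ to $v$. A field is algebraically closed in its field of Laurent series, which proves the claim. The embedding also shows that $y$ is algebraically independent.

By Gauss's lemma, the generator is therefore $h(z;y)$ for a monic divisor $h\in\mathbf F_p[z,x]$ of $\chi$. By (3) and (F2), $h^pF$ is a polynomial. For large $p$, the resultants in Lemma 5 stay nonzero modulo $p$. Thus $\chi$ divides $h^p$ and is squarefree, so $h=\chi$. ∎

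For the rest of this appendix and the next, we compare two models. They are either two continuous-time models, or two discrete-time models with the same $N$ and $n$. We allow complex parameters $\omega,\omega'$. We assume that $\omega$ is generic and that $m_k(\omega)=m_k'(\omega')$ for all $k$.

**Parameters as Functions.** Let $K=\mathbf Q(\omega,\omega')$. Extend $\omega$ to a transcendence basis $w$ of $K$. Write $K=\mathbf Q(w)(\xi)$, where the minimal polynomial $q$ of $\xi$ is monic with coefficients in $\mathbf Z[w]$. Now let $w$ vary near its given value, which we call the *base point*. By the implicit function theorem, $\xi$, and hence each element of $K$, becomes a holomorphic germ.

This identifies $K$ with a field of germs that is closed under partial differentiation. In particular, the moment identities persist near the base point, and an element of $K$ that vanishes at the base point vanishes identically. The constant germs are the algebraic numbers in $K$, which form a number field $K_0$. If $\omega'$ is generic, then $\partial\omega'/\partial w$ has rank $2d'$ by the Jacobian criterion.

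**Reduction.** For large $p$, the reduction of $q$ is separable. Let $\bar\xi$ be one of its roots, and let $\Omega_p=\mathbf F_p(w)(\bar\xi)$. Every element of $K$ is a polynomial in $\xi$ over $\mathbf Q(w)$, so it has a reduction in $\Omega_p$ for all large $p$. Any fixed relation involving sums, products and partial derivatives survives for large $p$. A nonzero element has nonzero reduction for large $p$, as one sees by also reducing its inverse.

After clearing denominators, the moment identities are integer polynomial relations in $(\omega,\omega')$. They therefore all survive as soon as these parameters have reductions. The reduction $\bar\omega$ is algebraically independent over $\mathbf F_p$. If $\omega'$ is generic, so is $\bar\omega'$ for large $p$, since a maximal Jacobian minor stays nonzero.

**Lemma 9.** *In continuous time, $N'\ge N$. In either model, if $\omega'$ is also generic, then $N'=N$ and*
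$$\chi\big(z;Y(\omega(w),\omega(\tilde w))\big)=\chi'\big(z;Y(\omega'(w),\omega'(\tilde w))\big) \tag{4}$$
*as meromorphic functions of $w,\tilde w$ near the base point.*

*Proof.* Both models define the same ideal $\mathcal I$ over $\Omega_p$. By Lemma 8, $\chi(z;y)$ divides $\chi'(z;y')$, so $N'\ge N$. If $\omega'$ is generic, both polynomials are monic generators, so they are equal.

Put $\rho=(\omega,\omega')$. Clear denominators in the difference of the two sides of (4), and take the coefficient of any power of $z$. It has the form $\Phi(\rho(w),\rho(\tilde w))$ for an integer polynomial $\Phi$. We have just shown that $\Phi(\bar\rho^p,\bar\rho)=0$ for all large $p$. Write
$$\Phi(X,\rho)=\sum_{i=1}^r\Phi_i(X)\,b_i,$$
where $\Phi_i\in K_0[X]$ and $b_1,\dots,b_r\in K$ are linearly independent over $K_0$. It suffices to prove that every $\Phi_i(\rho)$ is zero.

The vectors $(Db_1,\dots,Db_r)$ span $K^r$ as $D$ ranges over iterated partial derivatives, including the identity. Otherwise, take a nonzero vector orthogonal to all of them, with minimal support and with one entry equal to 1. Its partial derivatives are also orthogonal to all of them and have smaller support, so they vanish. The vector then has entries in $K_0$, contradicting independence. Hence some determinant $\det(D_jb_i)$ is nonzero, and it stays nonzero for large $p$.

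Infinitely many primes split completely in $K_0$. For each large such $p$, the coefficients of the $\Phi_i$ reduce into $\mathbf F_p$. Therefore
$$0=\Phi(\bar\rho^p,\bar\rho)=\sum_i\overline{\Phi_i(\rho)}^{\,p}\,\bar b_i.$$
Derivations annihilate $p$-th powers. Applying the $D_j$ and inverting the matrix gives $\overline{\Phi_i(\rho)}=0$. This holds for infinitely many $p$, so $\Phi_i(\rho)=0$. ∎

## C COMPARING TWO GENERIC MODELS

**Lemma 10.** *Suppose that $\omega$ and $\omega'$ are both generic. In discrete time, $\omega'=\omega$. In continuous time, the two models are equivalent.*

### C.1 PROOF IN DISCRETE TIME

Here $\chi'=\chi$, and $\chi$ has degree one in each $x_e$.

**Step 1: The parameter pairs separate.** In (4), take $w$ to be the base point, put $\tilde w=w-\varepsilon v$, and let $\varepsilon\to0$. We obtain
$$\chi(z;a/c)=\chi(z;a'/c'), \tag{5}$$
where $a_e,c_e,a_e',c_e'$ are the differentials of $\alpha_e,\gamma_e,\alpha_e',\gamma_e'$, viewed as linear forms in $v$. The $2d$ unprimed forms are linearly independent, and so are the primed ones. The left side has poles exactly on the hyperplanes $c_e=0$, and the right side exactly on the hyperplanes $c_e'=0$. Thus $c_e'$ is proportional to $c_{\sigma e}$ for some permutation $\sigma$.

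We show that $a_e'\in\operatorname{span}(a_{\sigma e},c_{\sigma e})$, by induction on the column of $e$. Let
$$Q_e(z;a,c)=(\partial_e\chi)(z;a/c)\prod_{f\ne e}c_f.$$
This nonzero polynomial is homogeneous of degree one in each pair $(a_f,c_f)$ with $f\ne e$. Clear denominators in (5) and restrict to the hyperplane $c_{\sigma e}=0$. There, $a_{\sigma e}Q_{\sigma e}(z;a,c)$ is a nonzero constant multiple of $a_e'Q_e(z;a',c')$. So $a_{\sigma e}$ divides either $a_e'$, as desired, or $Q_e(z;a',c')$.

In the second case, homogeneity forces $a_{\sigma e}$ to be a combination of a single pair $a_f',c_f'$ on the hyperplane, with $f\ne e$. It is not a multiple of $c_f'$, by independence of the unprimed forms. It is therefore a multiple of $a_f'-\kappa c_f'$ for some constant $\kappa$, and $\partial_e\chi$ vanishes when $x_f=\kappa$. By Lemma 7, $f$ lies in an earlier column than $e$. The induction hypothesis gives $a_{\sigma e}\in\operatorname{span}(a_{\sigma f},c_{\sigma f},c_{\sigma e})$, a contradiction.

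Derivatives that vanish at the base point vanish identically. Hence $(\alpha_e',\gamma_e')$ depends only on $(\alpha_{\sigma e},\gamma_{\sigma e})$. We drop these subscripts in the next two steps.

**Step 2: Each pair transforms affinely.** In (4), freeze $z$ and all other coordinates of $w,\tilde w$ at general values. This gives $Y'=\kappa Y+\kappa'$ for constants $\kappa\ne0$ and $\kappa'$. So the map
$$(\alpha,\gamma)\mapsto\big((\alpha'-\kappa'\gamma')/\kappa,\ \gamma'\big)$$
sends every chord to a scalar multiple of itself. The three multipliers of a nondegenerate triangle agree, because the sides sum to zero. All multipliers are therefore equal. It follows that
$$\gamma'=r\gamma+r_0,\qquad\alpha'=r_1\alpha+r_2\gamma+r_3,$$
with constant coefficients and $rr_1\ne0$.

**Step 3: The affine map is the identity or a flip.** Choose $k$ such that $P_k$ has degree $j\ge2$ in $x_{\sigma e}$. By (F1), infinitely many $j$ occur. Freezing the other parameters at general values in $m_k(\omega)=m_k(\omega')$ gives
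$$\sum_{i\le j}g_i\frac{(\alpha)_i}{(\gamma)_i}=\sum_ig_i'\frac{(\alpha')_i}{(\gamma')_i},$$
where $g_j\ne0$ by (F2). Comparing leading terms in $\alpha$ shows that the right sum also ends at $j$, and that $(\gamma')_j$ is proportional to $(\gamma)_j$. By (F3), $\gamma'=\gamma$.

Now compare residues at $\gamma=1-j$. They show that $(\alpha')_j$ is proportional to $(\alpha)_j$ on that line, so $\alpha'$ equals $\alpha$ or $\gamma-\alpha$ there. One alternative holds on infinitely many parallel lines, and hence everywhere. Thus $(\alpha',\beta')$ is $(\alpha,\beta)$ or $(\beta,\alpha)$.

**Step 4: There is no relabeling.** Define $\phi(x)_e$ to be $x_{\sigma e}$ or $1-x_{\sigma e}$ accordingly. Then $\mathbf E P_k=\mathbf E[P_k\circ\phi]$, so $P_k\circ\phi=P_k$ by (F2). Hence $\phi$ preserves every $[\Theta^t]_{1N}$ and, by Lemma 5, also $\chi$.

Suppose that $\phi$ preserves $\theta_{iN}=\prod_j(1-x_{ij})$. By unique factorization, it permutes the variables of row $i$ without flips. For $l\ne j$, setting $x_{il}=1$ makes $\chi$ free of $x_{ij}$ exactly when $l<j$, by the definition of $\Theta$ and Lemma 7. The permutation preserves this linear order, so it fixes every variable of row $i$.

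This applies to $i=1$, because $\theta_{1N}$ is preserved. For $2\le i\le n$, specialize row 1 so that $\theta_{1i}=1$. Then $[\Theta^2]_{1N}$ becomes $\theta_{iN}$, which is therefore preserved too. So $\phi$ is the identity and $\omega'=\omega$. ∎

### C.2 PROOF IN CONTINUOUS TIME

**Step 1: The transformation is affine.** The coefficient of $z^{N-2}$ in $\chi$ is $\sum_ex_e$. Take this coefficient in (4) and differentiate in $\tilde w$:
$$\sum_e\gamma_e(w)\,d\alpha_e(\tilde w)=\sum_f\gamma_f'(w)\,d\alpha_f'(\tilde w).$$
On each side, the differentials are linearly independent. Fixing $\tilde w$ shows that the functions $\gamma_e$ and the functions $\gamma_f'$ span the same complex vector space. Both families are linearly independent, so $d'=d$ and $\gamma'=L\gamma$ for a constant invertible matrix $L$. Substituting back gives $\alpha'=L^{-\top}\alpha+b$ for a constant vector $b$. Thus
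$$m_k(\alpha,\gamma)=m_k'(L^{-\top}\alpha+b,\ L\gamma) \tag{6}$$
holds on an open set, and hence as a polynomial identity.

**Step 2: The edges separate.** Each $P_k$ is homogeneous of degree $k$. Write $\odot$ for the entrywise product. The terms of degree $k$ in $\alpha$ in (6) give
$$P_k(\alpha\odot\gamma)=P_k'(L^{-\top}\alpha\odot L\gamma).$$
Let $\Delta$ be diagonal with distinct entries, and let $W=L^{-1}\Delta L$. The right side is invariant under $(\alpha,\gamma)\mapsto(e^{-\varepsilon W^\top}\alpha,\ e^{\varepsilon W}\gamma)$. Differentiating the left side at $\varepsilon=0$ gives
$$\sum_{e\ne f}W_{ef}\,\alpha_e\gamma_f\,(\partial_eP_k-\partial_fP_k)(\alpha\odot\gamma)=0.$$
In every monomial of the $(e,f)$ term, the exponent vector of $\alpha$ minus that of $\gamma$ is $\mathbf 1_e-\mathbf 1_f$. Different terms therefore cannot cancel. By Lemma 6, $W$ is diagonal. The columns of $L$ are then eigenvectors of $\Delta$, so $L$ is diagonal after relabeling the edges of the second model.

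**Step 3: The parameters agree.** We now have $\gamma_e'=\ell_e\gamma_e$ and $\alpha_e'=\alpha_e/\ell_e+b_e$. Let $\prod x_e^{j_e}$ be a monomial of some $P_k$. Comparing coefficients of $\prod\gamma_e^{j_e}$ in (6) shows that $(\alpha_e')_{j_e}$ is proportional to $(\alpha_e)_{j_e}$ for each $e$. By (F1) and (F3), $\ell_e=1$ and $b_e=0$. Finally, (6) and (F2) give $P_k=P_k'$ for all $k$, so $F=F'$. ∎

## D PROOFS OF THE MAIN RESULTS

**Proof of Theorems 1 and 2.** Let $\omega$ be generic, and let $J$ be the field generated over $\mathbf Q$ by its moments. Suppose that some entry of $\omega$ is transcendental over $J$. Automorphisms of $\mathbf C$ fixing the countable field $J$ then send it to infinitely many values. Each image of $\omega$ is generic and has the same moments, but Lemma 10 permits only finitely many such vectors. Hence $J$ has transcendence degree $2d$.

If $\omega'$ has the same curve, then $J\subseteq\mathbf Q(\omega')$, so $d'\ge d$. If $d'=d$, the same inclusion forces $\omega'$ to be generic, and Lemma 10 applies. The bound $N'\ge N$ is part of Lemma 9. ∎

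**Proof of Corollary 3.** Identify the edges through the equivalence. Let $e_i=(i,N)$ in $\mathcal G$, and let $S=\{e_1,\dots,e_{N-1}\}$. A forest with $N-1$ edges is a spanning tree, and it is connecting exactly when its root is $N$. So $S$ is a spanning tree rooted at $N$ in $\mathcal G'$ too. Since $\{e_1\}$ is connecting, $e_1=(1,N)$ in $\mathcal G'$. Rename the hidden states of $\mathcal G'$ so that each $e_i$ leaves $i$.

If $e=(i,j)$ in $\mathcal G$ with $i,j<N$, then $S-e_i+e$ is a connecting spanning tree, so $e$ leaves $i$ in $\mathcal G'$. If $e=(N,j)$, then $S-e_j+e$ is a spanning tree that is not connecting, so $e$ leaves $N$ in $\mathcal G'$. Thus all tails agree.

The two graphs have the same directed cycles, since these are the minimal non-forests with distinct tails. They also have the same simple paths from 1 to $N$, since these are the minimal connecting forests. Add a new edge from $N$ to 1 to both. The resulting graphs are strongly connected and have the same directed cycles. In a strongly connected graph the directed cycles span the real circulations, so the circulations agree.

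Let $h(e)$ be the head of $e$ in $\mathcal G'$, and note that $h(e_j)\ne j$. For $e=(N,j)$, including the new edge, the circulation $e+e_j$ gives $h(e)=j$ and $h(e_j)=N$. For $e=(i,j)$ with $i,j<N$, the circulation $e+e_j-e_i$ gives the multiset identity $\{h(e),h(e_j)\}=\{j,h(e_i)\}$. Hence $h(e)=j$ and $h(e_j)=h(e_i)$. Every state can be reached from $N$ in the enlarged graph, so $h(e_j)=N$ for all $j$. Thus all heads agree. ∎

**Proof of Proposition 4.** In continuous time, the curve is smooth jointly in the parameters and $t>0$. It is also analytic near every $t\ge0$, because $e^{t\Lambda}$ is stochastic and the rates have an exponential moment. In both models, therefore, two curves agree exactly when all their moments agree.

(a) For a fixed pair of graphs, clear the positive denominators in the equations $m_k(\omega)=m_k'(\omega')$. By Hilbert's basis theorem, finitely many of these equations imply the rest. In discrete time, $m_1,\dots,m_T$ are determined by $\pi(1),\dots,\pi(T)$.

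(b) A counterexample to either theorem uses a graph with $N'<N$ or $d'\le d$, and there are finitely many such graphs. By the argument for (a) and the Tarski–Seidenberg theorem, the parameters admitting a counterexample form a semialgebraic set. This set contains no generic point, so it has measure zero and lies in an algebraic hypersurface.

(c) Fix a competing graph with $d'\le d$, and let $g(\omega',t)$ be the difference of the two curves. Suppose that $g(\omega',\cdot)$ vanishes at $t_0,\dots,t_{2d}>0$ but not identically. By analyticity, there are integers $k_i\ge0$ with
$$\partial_t^{k_i}g(\omega',t_i)=0\ne\partial_t^{k_i+1}g(\omega',t_i).$$
For fixed $(k_i)$, the implicit function theorem shows that the solutions $(\omega',t_0,\dots,t_{2d})$ form a smooth manifold of dimension $2d'$, if there are any. Its projection to $\mathbf R^{2d+1}$ has measure zero. A countable union over graphs and integers $(k_i)$ completes the proof. ∎
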